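# Noise Reduction without Model Bias for Analytic Generating Manifolds of Any Topology and Codimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy data with a low-dimensional structure are often modelled as values of nonlinear generating functions corrupted by Gaussian noise. Ridges of the marginal density estimate the generating manifold with a bias that does not vanish as the sample grows, and worst-case rates for the manifold itself are logarithmic. We prove that an analytic generating manifold can be recovered from $N$ samples with error $N^{-1/4+o(1)}$, at any fixed noise level, under a nonresonance condition on its Taylor coefficients. The manifold may have any topology and any codimension, and it may consist of intersecting patches. The estimator also finds the intrinsic dimension and the noise variance, the latter at an almost parametric rate. For closed embedded manifolds the whole noise covariance may be unknown. Resonance is very rare: on every line in one fixed direction in the space of generating functions, it occurs on a set of Hausdorff dimension zero. For closed manifolds we show that the exponent $1/4$ is optimal. We also show that no estimator has a polynomial rate for all analytic curves.

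**Keywords:** principal manifold; noise reduction; generative model; model bias; intrinsic dimension; deconvolution; Christoffel function

## 1 Introduction

Many point sets in pattern recognition, imaging and astronomy are concentrated near curves or surfaces. When the underlying structure is flat and the noise is isotropic, principal component analysis (PCA) recovers it consistently at every noise level. The best-known nonlinear extensions of PCA, the principal curves of Hastie and Stuetzle [12] and the density ridges of Ozertem and Erdogmus [18], lose this property.

Pulkkinen, Mäkelä and Karmitsa [20] made the difficulty explicit through a *generative model*, in which points are drawn from finitely many coordinate patches and perturbed by Gaussian noise. They showed that a flat patch lies on the ridge of the marginal density, and they observed a *model bias* for curved patches. They also asked for a method that determines the intrinsic dimension from the data. For a small noise variance $\sigma^2$, the bias is now known to be asymptotic to $\sigma^2/2$ times the mean curvature vector (Qiao and Yao [21]; see also [15]).

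At a fixed noise level, removing the bias is a deconvolution problem. Genovese et al. [9] proved that its minimax rate over smooth manifolds is logarithmic, and they later proposed the ridge as a surrogate that can be estimated at a polynomial rate [10]. Consistent reconstruction under large or unknown noise is studied in [5] and [8]. Nearly parametric rates are available for algebraic sets of fixed degree. González-Sanz et al. [11] obtain them from a debiased moment matrix when the noise covariance is known, and such matrices were used earlier in adjusted least squares fitting [22]. These works give no polynomial rate at a fixed noise level outside the algebraic case.

Our contribution has two parts. First, we show that outside a very small exceptional set, an analytic manifold satisfies polynomial equations of degree $o(\ell)$ up to an error $e^{-\ell}$, with gradients of size $e^{-o(\ell)}$ in all normal directions. That small auxiliary polynomials exist is a classical dimension count, as in Bombieri and Pila [3]. The essential point is the lower bound on their gradients. We obtain it from a determinant with integer coefficients, and the argument works in every codimension, including plane curves and surfaces in $\mathbb R^3$.

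Second, we turn these equations into an estimator with error $N^{-1/4+o(1)}$. It combines debiased moments, the variance estimator of Lindsay [16] and the regularized Christoffel function [17, 19] with a local fitting step. The last step determines the dimension and resolves intersections. We also prove a matching lower bound. As for overfitted finite mixtures [7], the exponent $1/4$ reflects perturbations whose effect on the density is quadratic in their size.

The paper is organized as follows. In Section 2 we describe the model and construct the approximate equations. The estimator and its convergence analysis are given in Section 3, and the lower bounds in Section 4. Section 5 discusses the scope of the results. The size of the exceptional set is established in Appendix A.

## 2 Generative Model and Approximate Equations

In Subsection 2.1 we specify the spaces of generating functions and the sampling model. Nonresonance is defined in Subsection 2.2, and its geometric consequence is derived in Subsection 2.3.

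Throughout, $1\le m<d$ and
$$\gamma=\frac1{12d^2}.$$
For a polynomial $P$ on $\mathbb R^d$, we write $|P|$ for the Euclidean norm of its coefficients. Positive constants $c,C$ may depend on the model but not on the large parameters $N,K,\ell$.

We use two standard inequalities for a polynomial $u$ of degree at most $q$ on a cube $V\subset\mathbb R^j$ with a measurable subset $F$:
$$\sup_V|u|\le\Big(\frac{4j\operatorname{vol}V}{\operatorname{vol}F}\Big)^q\sup_F|u|,\qquad \sup_V|u|\le C_V(q+1)^j\|u\|_{L^2(V)}.\tag{1}$$
The first is the Remez inequality of [4]. The second follows by expansion in Legendre polynomials.

### 2.1 Generative Model

Let $\mathcal W$ be the algebra of real power series $w=\sum w_\alpha t^\alpha$ in $t=(t_1,\dots,t_m)$ with $\|w\|=\sum|w_\alpha|<\infty$. A single patch can be described by such series. To treat several patches and closed manifolds together, we allow finite extensions of $\mathcal W$.

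**Definition 2.1.** A *generating algebra* on a real-analytic $m$-manifold $\mathcal X$ is a commutative unital $\mathcal W$-algebra $\mathcal A$, free with a basis $b_1,\dots,b_p$, together with analytic functions $t:\mathcal X\to(-1,1)^m$ and $b_j:\mathcal X\to\mathbb R$, such that

1. the evaluation $\sum w_jb_j\mapsto\sum w_j(t(\theta))b_j(\theta)$ is a homomorphism of unital algebras for each $\theta\in\mathcal X$;
2. the $p$-dimensional algebra $\mathcal A/(t_1,\dots,t_m)$ has no nonzero nilpotent elements;
3. the Jacobian determinant of $t$ does not vanish identically on any nonempty open set.

We put $\|\sum w_jb_j\|=\sum\|w_j\|$. Then $\mathcal A$ is a Banach space and $\|uv\|\le C\|u\|\|v\|$. Lengths and volumes on $\mathcal X$ refer to a fixed Riemannian metric.

**Example 2.1 (patches).** Any $n$ functions analytic near $[-1,1]^m$ define an element of some generating algebra. Let $T_\nu$ be the Chebyshev polynomial of degree $\nu$. Let $\mathcal X$ consist of $n$ copies of the cube $\{|T_\nu(\theta_i)|<2,\ i\le m\}$, and put
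$$t_i=T_\nu(\theta_i)/2,\qquad \mathcal A=\big(\mathcal W[\theta]/(T_\nu(\theta_i)-2t_i)_{i\le m}\big)^n.$$
For large $\nu$ the complex set $\{|T_\nu|\le3\}$ is a thin neighbourhood of $[-1,1]$. The required expansion follows from Cauchy's formula on its boundary and the identity
$$\frac1{\zeta-\theta}=\frac{T_\nu(\zeta)-T_\nu(\theta)}{\zeta-\theta}\sum_{a\ge0}\frac{T_\nu(\theta)^a}{T_\nu(\zeta)^{a+1}}.$$

**Example 2.2 (closed manifolds).** By the Nash–Tognoli theorem [1], every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set $\mathcal X$. Let $z_1,\dots,z_r$ be its ambient coordinates. Noether normalization gives linear forms $t_1,\dots,t_m$ and monic squarefree polynomials $\chi_i\in\mathbb R[t][z_i]$ that vanish on $\mathcal X$. After an affine change of $t$, the $\chi_i$ have simple roots at $t=0$, and $t(\mathcal X)\subset(-1,1)^m$. The map $t$ has finite fibres. Hence $\mathcal A=\mathcal W[z]/(\chi_1,\dots,\chi_r)$ is a generating algebra. It contains all polynomials, so its functions are dense in $C^\infty(\mathcal X)$.

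**Assumption 2.1.** The samples $y_1,y_2,\dots$ are independent copies of $f(\Theta)+\varepsilon$, where

- $f\in\mathcal A^d$ has rank $m$ on a compact set $\mathcal D\subset\mathcal X$ with nonempty interior;
- the law $\pi$ of $\Theta$ is supported in $\mathcal D$ and dominates a positive multiple of volume on each compact subset of $\operatorname{int}\mathcal D$;
- $\varepsilon\sim\mathcal N_d(0,\Sigma)$ is independent of $\Theta$.

In addition, one of the following holds:

- **(A)** $\Sigma=\sigma^2I$;
- **(B)** $\Sigma$ is arbitrary, $\mathcal D=\mathcal X$ is a closed manifold and $f$ is an embedding.

We write $M=f(\mathcal D)$. Uniform sampling with respect to area on each patch, as in [20], is allowed. In case (A) the patches may cross or touch.

### 2.2 Nonresonant Generating Functions

Let $I_K\subset\mathcal A$ be the ideal of elements whose coefficients of $b_jt^\alpha$ vanish for all $|\alpha|\le K$. Put $k_0=\lfloor K^{1-3/(4d)}\rfloor$. On polynomials of degree at most $k_0$, consider the linear map
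$$\mathcal L_{K,f}:P\longmapsto\big(P(f),\partial_{m+1}P(f),\dots,\partial_dP(f)\big)\in(\mathcal A/I_K)^{d-m+1}.$$
In the bases $x^\beta$ and $b_jt^\alpha$ it is a matrix with $Q=(d-m+1)\,p\binom{K+m}m$ rows.

**Definition 2.2.** The function $f\in\mathcal A^d$ is *nonresonant* if, for all large $K$, some $Q\times Q$ minor of $\mathcal L_{K,f}$ has absolute value at least $\exp(-K^{m+1-1/(2d)})$.

To measure the exceptional set, let $\xi_{j\alpha}$ be independent standard Gaussian vectors in $\mathbb R^d$, and put
$$g=\sum_{j,\alpha}(1+|\alpha|)^{-m-1}\xi_{j\alpha}\,b_jt^\alpha.\tag{2}$$
Almost surely $g\in\mathcal A^d$. The following theorem is proved in Appendix A.

**Theorem 2.1.** *Almost every $g$ is nonresonant and has the following property. For every $f\in\mathcal A^d$, the set of $\tau\in\mathbb R$ for which $f+\tau g$ is resonant has Hausdorff dimension zero.*

A Borel set is called *shy* if some Borel probability measure vanishes on all its translates [13]. Thus the resonant functions form a shy set.

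### 2.3 Approximate Equations of Low Degree

**Lemma 2.1.** *Let $f$ be nonresonant and let $\mathcal D^+\subset\mathcal X$ be compact. For every large $\ell$ there are a polynomial $w(t)$ and polynomials $P_{m+1},\dots,P_d$ with*
$$\deg P_l\le C\ell^{1-4\gamma},\qquad |P_l|\le\exp(C\ell^{1-4\gamma}),$$
*such that on $\mathcal D^+$*
$$|P_l\circ f|+|D(P_l\circ f)|+|(\partial_jP_l)\circ f-\delta_{jl}\,w(t)|\le e^{-\ell},\qquad j,l>m.\tag{3}$$
*Moreover, with $\rho=\exp(-\ell^{1-2\gamma})$, the set $\mathcal B=\{\theta\in\mathcal D^+:|w(t(\theta))|<\rho\}$ satisfies*
$$\operatorname{vol}\mathcal B\le\exp(-c\ell^{2\gamma}).\tag{4}$$

*Proof.* Let $K=\lceil C_1\ell\rceil$, with $C_1$ chosen below, and let $\nu=\lfloor K^{1-4\gamma}\rfloor\ge k_0$. Each of the $Q$ singular values of $\mathcal L_{K,f}$ is at most $C^{k_0}$. By the Cauchy–Binet formula, their product is at least the absolute value of any maximal minor. If $\kappa$ of them are below $e^{-\nu}$, it follows that
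$$\kappa\nu\le Ck_0Q+K^{m+1-1/(2d)}\le CK^{m+1-1/(2d)}.$$
Since $4\gamma(m+1)\le1/(3d)$, we obtain $\kappa=o(\nu^m)$.

For $l>m$, let $w^{(l)}$ be the target vector whose $\partial_l$-entry is $w\cdot1$ and whose other entries are zero. The polynomials $w(t)$ of degree at most $\nu$ form a space of dimension at least $\nu^m/m!>(d-m)\kappa$. We can therefore choose $w$ with $\|w\|=1$ so that every $w^{(l)}$ is orthogonal to the $\kappa$ exceptional left singular vectors. Then $\mathcal L_{K,f}P_l=w^{(l)}$ has a solution with $|P_l|\le Ce^\nu$.

The elements $P_l(f)$ and $\partial_jP_l(f)-\delta_{jl}w$ lie in $I_K$ and have norm at most $e^{C\nu}$. On $\mathcal D^+$ all $|t_i|$ are bounded away from $1$. Hence there is $r<1$ such that $\|u\|_{C^1(\mathcal D^+)}\le Cr^K\|u\|$ for $u\in I_K$. This gives (3) when $C_1$ is large.

Expansion in Chebyshev polynomials shows that $\sup_{[-1,1]^m}|w|\ge C^{-\nu}$. By (1), the part of this cube where $|w|<\rho$ has volume at most $\eta=C\rho^{1/\nu}\le\exp(-c\ell^{2\gamma})$.

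Put $a=\eta^{1/(m+2)}$. In analytic charts the Jacobian determinant of $t$ is analytic and not identically zero. By Weierstrass preparation, the part of $\mathcal D^+$ where its absolute value is below $a$ has volume at most $Ca^c$. The rest is covered by $O(a^{-m})$ balls of radius $ca$, on each of which $t$ is injective. Changing variables gives $\operatorname{vol}\mathcal B\le Ca^c+Ca^{-m-1}\eta$, which proves (4). $\square$

## 3 Estimation of the Generating Manifold

We describe the estimator and state the main theorem in Subsection 3.1. The proof is given in Subsection 3.2.

### 3.1 The Estimator

Put $L=\log N$ and
$$k=\lfloor L^{1-\gamma}\rfloor,\qquad q=\lceil4L^{1-\gamma}\rceil,\qquad h=e^{-L^\gamma},\qquad \omega=\exp(L^{1-\gamma/2}),$$
$$\lambda=\omega N^{-1/2},\qquad \lambda'=\omega^3N^{-1/2}.$$
Note that $\omega=N^{o(1)}$. For a positive semidefinite matrix $S$, define a quadratic form on polynomials of degree at most $k$ by
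$$\widehat G_S[P]=\frac1N\sum_{i=1}^N\big(e^{-\operatorname{tr}(S\nabla^2)/2}P^2\big)(y_i).$$
The exponential series is finite on polynomials. We identify forms with their matrices in the monomial basis. For $k=1$ this would be the noise-corrected second moment matrix of PCA.

A *$j$-cell* with *centre* $x$ is a map
$$\varphi(u)=x+Au+\sum_{2\le|\beta|\le q}c_\beta u^\beta,\qquad u\in[-h,h]^j,$$
where $A:\mathbb R^j\to\mathbb R^d$ is a linear isometry and $|c_\beta|\le h^{-|\beta|/4}$.

**Algorithm 1.**

*Input:* samples $y_1,\dots,y_N$. *Output:* covariance $\widehat S$, dimension $\widehat m$, set $\widehat M$.

1. In case (A), let $\widehat S=\hat sI$, where $\hat s$ is the least $s\ge0$ for which $\widehat G_{sI}+\lambda I$ is not positive definite. In case (B), let $\widehat S$ maximize $\operatorname{tr}S$ subject to $S\succeq0$ and $\widehat G_S+\lambda I\succeq0$.
2. Put $\widehat G=\widehat G_{\widehat S}+2\lambda'I$ and
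$$Z=\{x\in\mathbb R^d:P(x)^2\le e^{\sqrt L}\,\widehat G[P]\text{ whenever }\deg P\le k\}.$$
3. Let $\widehat m$ be the largest $j$ for which $Z$ contains a $j$-cell. Let $\widehat M$ be the set of centres of the $\widehat m$-cells in $Z$. If $Z$ is empty, return arbitrary values.

Testing with $P=x_i$ shows that step 1 is well defined. If $v(x)$ is the vector of monomials, then $Z=\{v^T\widehat G^{-1}v\le e^{\sqrt L}\}$. The algorithm does not use $m$, $\Sigma$, $\pi$, $\mathcal X$ or $\mathcal A$.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and that $f$ is nonresonant. Let $\mathcal D^-\subset\operatorname{int}\mathcal D$ be compact, and let $\mathcal D^+$ be a neighbourhood of $\mathcal D$. Almost surely, for all large $N$,*
$$\widehat m=m,\qquad \|\widehat S-\Sigma\|\le\omega^2N^{-1/2},$$
$$f(\mathcal D^-)\subset\widehat M,\qquad \sup_{x\in\widehat M}\operatorname{dist}\big(x,f(\mathcal D^+)\big)\le\omega^2N^{-1/4}.$$
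*In particular, if $\mathcal D=\mathcal X$ is closed, the Hausdorff distance satisfies $d_H(\widehat M,M)\le N^{-1/4+o(1)}$.*

By Example 2.1 and Theorem 2.1, every finite family of analytically immersed cubes has a one-parameter analytic deformation to which the theorem applies, outside a parameter set of dimension zero. By Example 2.2, the theorem applies to arbitrarily good smooth approximations of every closed submanifold of $\mathbb R^d$ of dimension $m$. For such a closed manifold, projecting the samples onto $\widehat M$ makes the error measure $E_{\max}$ of [20] at most $N^{-1/4+o(1)}$.

### 3.2 Convergence Analysis

We shrink $\mathcal D^+$ to a compact neighbourhood of $\mathcal D$ on which $f$ has rank $m$. We write $a\lesssim b$ when $a\le b\,e^{Ck\log L}$. Every such factor is $\omega^{o(1)}$.

**Lemma 3.1.** *Almost surely, for all large $N$, we have $\|\widehat S-\Sigma\|\le\omega^2N^{-1/2}$ and*
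$$\mathbb E\,P(f(\Theta))^2+\lambda'|P|^2\le\widehat G[P]\le\mathbb E\,P(f(\Theta))^2+3\lambda'|P|^2,\qquad\deg P\le k.\tag{5}$$

*Proof.* Let $r=\lceil L\rceil$. By the Marcinkiewicz–Zygmund inequality, the error of an empirical moment of order at most $2k$ has $L^r$ norm at most $C\sqrt{r/N}\,(Crk)^k$. It exceeds $e^4$ times this bound with probability at most $N^{-4}$. By the Borel–Cantelli lemma, all these errors are eventually $\lesssim N^{-1/2}$.

For bounded $S$, the operator $e^{-\operatorname{tr}(S\nabla^2)/2}$ has norm $\lesssim1$ on polynomials of degree at most $2k$. With $G_S=\mathbb E\,\widehat G_S$, we thus have
$$\|\widehat G_S-G_S\|\le\lambda/2\tag{6}$$
for large $N$, uniformly on any fixed bounded set of matrices $S$.

Gaussian convolution acts on polynomials as $e^{\operatorname{tr}(\Sigma\nabla^2)/2}$. Hence
$$G_{\Sigma+H}[P]=\mathbb E\big(e^{-\operatorname{tr}(H\nabla^2)/2}P^2\big)(f(\Theta)),$$
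which is nonnegative for $H\preceq0$. If $\|H\|\le1$ and $\deg P\le j$, where $j\ge2$, then
$$G_{\Sigma+H}[P]=\mathbb E\big[P^2-P\operatorname{tr}(H\nabla^2P)-\nabla P^TH\nabla P\big](f(\Theta))+O\big(\|H\|^2|P|^2e^{Cj\log j}\big).\tag{7}$$
Put $\eta=\omega^2N^{-1/2}$.

*Case (A).* By (6), $\hat s\ge\sigma^2$. Apply Lemma 2.1 with $\ell=L$, and take $P=P_d$. By (3) and (4), $\mathbb E|\nabla P(f(\Theta))|^2\ge c\rho^2$. Then (7) gives
$$G_{\Sigma+\eta I}[P]\le-c\eta\rho^2+N^{-1+o(1)}<-2\lambda|P|^2.$$
By (6), $\hat s\le\sigma^2+\eta$.

*Case (B).* Testing with $P=x_i$ shows that $\widehat S$ stays bounded. The matrix $\Sigma$ is feasible by (6). Thus $H=\widehat S-\Sigma$ satisfies
$$\operatorname{tr}H\ge0,\qquad G_{\Sigma+H}\succeq-2\lambda I.\tag{8}$$
Suppose that $a=\|H\|>\eta$ along a subsequence. We may assume that $a\to a_\infty$ and $H/a\to H_0$. Since $H_0\ne0$ and $\operatorname{tr}H_0\ge0$, there is a unit vector $n_0$ with $n_0^TH_0n_0>0$.

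If $a_\infty>0$, then $G_{\Sigma+a_\infty H_0}[P]\ge0$ for every polynomial $P$. Apply this to polynomials in $n_0\cdot x$. By Hamburger's theorem, $n_0\cdot f(\Theta)$ has the moments of a sum of two independent variables, one of which is a nondegenerate centred Gaussian. The even moments of such a sum are at least those of the Gaussian. This is impossible for a bounded variable.

Hence $a\to0$. Apply Lemma 2.1 with $\ell=\log(1/a)\le L$. The map $(f_1,\dots,f_m)$ has rank $m$ on a dense open set. Indeed, where its rank is smaller there is a unit tangent vector whose first $m$ coordinates vanish. There (3) forces $|w(t)|\le Ce^{-\ell}$, and by (4) this cannot hold on a fixed open set.

On this dense set, let $n_l(\theta)$, $l>m$, be the normal vector whose $j$-th coordinate is $\delta_{jl}$ for all $j>m$. By (3), locally uniformly there,
$$\nabla P_l\circ f=w(t)\,n_l+O(a).$$
The vector $n_0$ is normal to $M$ at a maximum of $n_0\cdot f$. We can therefore fix a point $\theta_1$ of the dense set, a neighbourhood $V$ of it and constants $c_l$, so that $n=\sum c_ln_l$ satisfies $n^TH_0n\ge c$ on $V$. Take $R>\max_M|x|$ and
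$$P(x)=\Big(1-\frac{|x-f(\theta_1)|^2}{4R^2}\Big)^{\lfloor\ell^{1-\gamma}/4\rfloor}\sum_lc_lP_l(x).$$
Then $\deg P\le k$ and $|P|\le\exp(C\ell^{1-\gamma})$.

The first factor is bounded below on the image of the ball of radius $\ell^{-1/2}$ about $\theta_1$. By (4), most of that ball lies outside $\mathcal B$. Outside $f(V)$, the first factor is at most $\exp(-c\ell^{1-\gamma})$ on $M$, because $f$ is an embedding. So (7) gives
$$G_{\Sigma+H}[P]\le-ca\rho^2\ell^{-m/2}+a\exp(-c\ell^{1-\gamma})+a^{2-o(1)}\le-a\rho^3.$$
Now (8) yields $a\lesssim\lambda$, contrary to $a>\eta=\omega\lambda$.

In both cases $\|\widehat S-\Sigma\|\le\eta$. By (6) and (7), $\|\widehat G_{\widehat S}-G_\Sigma\|\lesssim\eta$. This norm is therefore at most $\lambda'$, which proves (5). $\square$

The rest of the proof is deterministic. We assume (5) and take $N$ large.

**Lemma 3.2.** *If $\mathcal D'\subset\operatorname{int}\mathcal D$ is compact, then $Z$ contains the $1/N$-neighbourhood of $f(\mathcal D')$.*

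*Proof.* Let $|P|=1$ and $\deg P\le k$. In a chart about any $\theta\in\mathcal D'$, the function $P\circ f$ extends to a complex polydisc of fixed size and is bounded there by $C^k$. On a smaller real cube of fixed size, its Taylor polynomial of degree $\lceil CL\rceil$ approximates it within $1/N$. The second inequality in (1) gives, for $|z|\le1/N$,
$$|P(f(\theta)+z)|\le CL^m\big(\mathbb E\,P(f(\Theta))^2\big)^{1/2}+C^k/N.$$
By (5), the square of the right side is at most $e^{\sqrt L}\widehat G[P]$. $\square$

We next fix a local description of $M$. A point $x_0\in M$ has finitely many preimages in $\mathcal D$. Small neighbourhoods of them map onto embedded analytic *sheets* $\Gamma_1,\dots,\Gamma_J\subset f(\mathcal D^+)$. Let $p_j$ be the nearest-point projection onto $\Gamma_j$, which is analytic near $x_0$. Put
$$\Phi_j(x)=x-p_j(x),\qquad\Psi=\prod_j|\Phi_j|^2.$$
Choose a ball $U$ about $x_0$ so small that

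- $M\cap U\subset\bigcup_j\Gamma_j$;
- the $\Phi_j$ extend holomorphically to a complex neighbourhood of $\overline U$;
- the Taylor polynomial $\Psi_i$ of $\Psi$ at $x_0$ of degree $i$ satisfies $|\Psi-\Psi_i|\le C2^{-i}$ on $U$.

We fix finitely many such balls whose concentric quarters $\frac14U$ cover $M$.

**Lemma 3.3.** *We have $\sup_{x\in Z}\operatorname{dist}(x,M)\to0$. There is $c_0>0$ such that every $x\in Z\cap\frac12U$ satisfies $\min_j|\Phi_j(x)|\le e^{-c_0k}$.*

*Proof.* If $x\in Z$, $\deg P\le k$ and $|P|\le C^k$, then (5) gives
$$|P(x)|\le e^{\sqrt L}\big(\sup_M|P|+N^{-1/5}\big).\tag{9}$$
The choice $P=x_i^k$ shows that $Z$ and $M$ lie in a ball of fixed radius $R$ about the origin. For $x\in Z$ put
$$\psi_x(y)=\big(1-|y-x|^2/(4R^2)\big)^{\lfloor k/4\rfloor}.$$
Then $\psi_x(x)=1$ and $0\le\psi_x(y)\le e^{-ck|y-x|^2}$ on $M$. By (9), $\operatorname{dist}(x,M)^2\le C\sqrt L/k\to0$.

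Now let $x\in Z\cap\frac12U$. Take $P=\Psi_i\psi_x$ with $i=\lfloor ak\rfloor$, where $a<1/2$ is a small constant. The values of $P$ are at most $C2^{-i}$ in modulus on $M\cap U$, and at most $C^ie^{-ck}$ on $M\setminus U$. For small $a$, inequality (9) yields $\Psi(x)\le e^{-ck}$, and the claim follows. $\square$

The distance $e^{-c_0k}$ is not polynomially small in $N$. It is, however, small enough to linearize the equations of Lemma 2.1. From now on we use that lemma with $\ell=L$.

**Lemma 3.4.** *Let $\theta\in\mathcal D^+\setminus\mathcal B$, and let $z$ be normal to $f$ at $\theta$. If $|z|\le e^{-c_0k}$ and $f(\theta)+z\in Z$, then $|z|\lesssim\omega^{3/2}N^{-1/4}$.*

*Proof.* Put $\mathbf P=(P_{m+1},\dots,P_d)$. By (3), the Jacobian matrix of $\mathbf P$ at $f(\theta)$ contains the block $w(t(\theta))I+O(1/N)$. Its least singular value is thus at least $\rho/2$. Also by (3), its restriction to the tangent space is $O(1/N)$. Its restriction to the normal space therefore has least singular value at least $\rho/4$. By Taylor's formula,
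$$|\mathbf P(f(\theta)+z)|\ge\frac\rho4|z|-\frac CN-\exp(CL^{1-4\gamma})|z|^2\ge\frac\rho8|z|-\frac CN.$$
By (3), (5) and the definition of $Z$, the left side is $\lesssim\sqrt{\lambda'}=\omega^{3/2}N^{-1/4}$. Finally, $1/\rho\lesssim1$. $\square$

*Proof of Theorem 3.1.* Let $\theta$ range over a compact subset of $\operatorname{int}\mathcal D$. Parametrize the sheet through $f(\theta)$ as a graph over its tangent plane. The Taylor coefficients of this parametrization are bounded by $C^{|\beta|}$. Its Taylor polynomial of degree $q$ is therefore an $m$-cell with centre $f(\theta)$, and the remainder on $[-h,h]^m$ is at most $(Ch)^q\le1/N$. By Lemma 3.2 this cell lies in $Z$. Thus $\widehat m\ge m$, and $f(\mathcal D^-)\subset\widehat M$ once we know that $\widehat m=m$.

Conversely, let $\varphi$ be a $j$-cell in $Z$ with $j\ge m$. By Lemma 3.3 it lies in some ball $\frac12U$. For one of the $J$ sheets, with associated maps $p$ and $\Phi$, the set
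$$F=\{u:|\Phi(\varphi(u))|\le e^{-c_0k}\}$$
occupies at least the fraction $1/J$ of the cube.

The coefficient bounds give $\varphi(u)=x+Au+O(h^{3/2})$ and $D\varphi=A+O(h^{1/2})$. Hence the affine function $\Phi(x)+D\Phi(x)Au$ is $O(h^{3/2})$ on $F$, and by (1) on the whole cube. It follows that
$$\Phi(x)=O(h^{3/2}),\qquad D\Phi(x)A=O(h^{1/2}).$$
So $D\Phi(x)$ is close to the orthogonal projection onto a normal space, and the range of $A$ is close to the $m$-dimensional tangent space. This forces $j=m$, and so $\widehat m=m$.

Moreover, $D(p\circ\varphi)=A+O(h^{1/2})$, so $p\circ\varphi$ is uniformly bi-Lipschitz. The set of $u$ for which $p(\varphi(u))$ has its parameter in $\mathcal B$ has volume at most $C\operatorname{vol}\mathcal B$. This is $o(h^m)$ by (4). By Lemma 3.4,
$$|\Phi\circ\varphi|\lesssim\omega^{3/2}N^{-1/4}\tag{10}$$
on at least the fraction $1/(2J)$ of the cube.

On the complex polydisc of radius $\sqrt h$ we have $|\varphi-x|\le C\sqrt h$. Thus $\Phi\circ\varphi$ is holomorphic and bounded there. Its Taylor polynomial of degree $q$ approximates it on $[-h,h]^m$ within $(C\sqrt h)^q\le1/N$. By (1), estimate (10) extends to the whole cube at the cost of a factor $C(8mJ)^q\lesssim1$.

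The entire cell, including its centre, is therefore within $\omega^2N^{-1/4}$ of a single sheet. Together with Lemma 3.1, this proves the theorem. $\square$

## 4 Limits of Accuracy

In Subsection 4.1 we show that the exponent of Theorem 3.1 is optimal. In Subsection 4.2 we show that some condition on $f$ is necessary. An *estimator* is here any sequence of measurable maps $\widetilde M_N$ from samples to nonempty compact sets. It may depend on $\mathcal A$, on the fixed law $\pi$ and on $\Sigma=\sigma^2I$, where $\sigma>0$.

We use the two-point principle. If the laws of the sample under $f$ and $f'$ are within total variation distance $1/4$, and their manifolds are more than $2\delta$ apart, then no estimator has error at most $\delta$ with probability at least $2/3$ under both.

### 4.1 Optimality of the Exponent

**Theorem 4.1.** *Let $\mathcal D=\mathcal X$ be closed and let $\epsilon>0$. For any estimator, the set of embeddings $f\in\mathcal A^d$ such that*
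$$\mathbb P_f\big(d_H(\widetilde M_N,f(\mathcal X))\le N^{-1/4-\epsilon}\big)\to1$$
*is shy. It has measure zero under every translate of the law of (2).*

*Proof.* Let $\mathcal H\supset\mathcal A$ be the Hilbert space with orthonormal basis $b_jt^\alpha$. Evaluation $\mathcal H\to L^2(\pi)$ is compact and has infinite rank. Take a sequence of unit singular vectors $u_0$ with positive singular values $s\to0$. They satisfy
$$\int u_0v\,d\pi=s^2\langle u_0,v\rangle_{\mathcal H},\qquad v\in\mathcal H.$$
Truncate $u_0$ at degree $K=\lceil C\log(1/s)\rceil$, so that its values change by at most $s^3$. Multiply the result by $K^{-m-2}$ and call it $u$. Then $u\to0$ in the Cameron–Martin norm of (2), hence also in $\mathcal A$. Moreover,
$$\sup_{\mathcal X}|u|\ge\tfrac12sK^{-m-2},\qquad\int u^2d\pi\le s^2,\qquad\Big|\int uv\,d\pi\Big|\le Cs^2\|v\|\quad(v\in\mathcal A).\tag{11}$$

Fix an embedding $f$, and let $\phi$ be the noise density. The marginal density is
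$$p_f(y)=\phi(y)\int\exp\Big(\frac{y\cdot f-f\cdot f/2}{\sigma^2}\Big)d\pi.$$
The derivative of the integrand with respect to $f_l$ is an element of $\mathcal A$ of norm at most $Ce^{C|y|}$. For each coordinate vector $e_l$, Taylor's formula and (11) give
$$|p_{f+ue_l}(y)-p_f(y)|\le Cs^2e^{C|y|}\phi(y).$$
Since $p_f\ge ce^{-C|y|}\phi$, the $\chi^2$ divergence is $O(s^4)$. For $N=\lfloor s^{-4}/K\rfloor$, the total variation distance between the laws of the samples tends to zero.

At a maximum of $|u|$, some $e_l$ has a normal component of length at least $d^{-1/2}$. For that $l$, the manifolds of $f$ and $f+ue_l$ are at Hausdorff distance at least $c\sup|u|\ge N^{-1/4-o(1)}$.

Suppose now that the set in the theorem has positive measure under a translate $\mu$ of the law of (2). Then, for some $j$, so does the set $\mathcal S$ of embeddings whose success probability is at least $2/3$ for all $N\ge j$. Translations are continuous in measure with respect to the Cameron–Martin norm [2], that is, $\mu(\mathcal S\setminus(\mathcal S-ue_l))\to0$. Hence some $f\in\mathcal S$ satisfies $f+ue_l\in\mathcal S$ for all $l$, along a subsequence. This contradicts the two-point principle. $\square$

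### 4.2 Necessity of an Exceptional Set

**Proposition 4.1.** *Let $\mathcal X$ be the circle, with $t=\frac12\cos\theta$, basis $1,\sin\theta$ and uniform $\Theta$. For any estimator, the embeddings $f\in\mathcal A^d$ for which some rate $N^{-c}$, $c>0$, is attained with probability tending to one form a meagre set.*

*Proof.* These embeddings lie in the union of the closed sets
$$\mathcal F_j=\big\{f:\mathbb P_f\big(d_H(\widetilde M_N,f(\mathcal X))\le N^{-1/j}\big)\ge\tfrac23\text{ for all }N\ge j\big\}.$$
Suppose that $\mathcal F_j$ contains a nonempty open set of embeddings. That set contains a trigonometric polynomial $f$, of degree $r$, say. Let $n$ be a unit normal at $\theta=0$, and put
$$f^\pm=f\pm6^{-K}\cos(K\theta)\,n.$$
Since $\|\cos K\theta\|=\|T_K(2t)\|\le5^K$, both functions lie in $\mathcal F_j$ for large $K$. They converge to $f$ in $C^2$, so their images are at Hausdorff distance at least $c6^{-K}$.

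Odd powers of $\cos K\theta$ contain only frequencies of modulus at least $K$. The moments $m_\beta^\pm$ of $f^\pm(\Theta)$ therefore agree for $|\beta|<i=\lfloor K/r\rfloor$. By Hermite expansion and the Cauchy–Schwarz inequality,
$$\|p_{f^+}-p_{f^-}\|_{L^1}^2\le\sum_{|\beta|\ge i}\frac{(m^+_\beta-m^-_\beta)^2}{\sigma^{2|\beta|}\beta!}\le(C/i)^i.$$
For $N=\lfloor i^{i/3}\rfloor$, the total variation distance between the laws of the samples tends to zero, while $N^{-1/j}=o(6^{-K})$. This contradicts the two-point principle. $\square$

## 5 Conclusions and Discussion

We have shown that, for nonresonant analytic generating functions, the model bias described in [20] can be removed at a polynomial cost in sample size. No restriction on topology, codimension or noise level is needed. The same procedure determines the intrinsic dimension and the noise variance. For closed manifolds the typical exponent is exactly $1/4$, and it depends on neither $m$ nor $d$.

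The results are asymptotic. The exponent of the factor $\omega=N^{o(1)}$ decreases slowly, and the sample size at which the bounds begin to hold depends on the model. The moment matrix has size polylogarithmic in $N$, but we have not given an efficient method for finding the cells. Patches are recovered up to their analytic continuation across the boundary, and no polynomial rate is claimed for the boundary itself. The lower bounds keep the law of $\Theta$ fixed, so they do not treat the submodel in which sampling is known to be uniform with respect to area. A natural further question is whether typical polynomial rates persist for non-analytic generating functions.

## A Proof of Theorem 2.1

Let $\mathcal J=\mathbb C[t]/(t_1,\dots,t_m)^{K+1}$. We first exhibit one configuration of jets for which the interpolation map is onto. Using a toric variety for this purpose follows the idea behind the bounds for Seshadri constants in [14].

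**Lemma A.1.** *For large $K$ there are $c_1,\dots,c_p\in\mathcal J^d$ such that*
$$P\longmapsto\big(P(c_i),\partial_{m+1}P(c_i),\dots,\partial_dP(c_i)\big)_{i\le p}\tag{12}$$
*maps the complex polynomials of degree at most $k_0$ onto $\mathcal J^{p(d-m+1)}$.*

*Proof.* Let $q_i$ be the least power of the $i$-th prime that exceeds $K^{1/(m+1)}$, and put $R=q_1\cdots q_m$. Then $R=O(K^{m/(m+1)})=o(k_0)$ and $Rq_i>K$. Set
$$c(t)=\big(e^{t_1},\dots,e^{t_m},e^{t_1/q_1+\dots+t_m/q_m},0,\dots,0\big).$$

Given integers $0\le l_i<Rq_i$, choose $0\le j<R$ with $j\equiv l_i\pmod{q_i}$ for all $i$. Put $a_i=R+(l_i-j)/q_i$, an integer in $[0,2R]$. The monomial $x_1^{a_1}\cdots x_m^{a_m}x_{m+1}^j$ takes at $c$ the value $e^{\zeta\cdot t}$, where $\zeta_i=R+l_i/q_i$.

These frequencies form a grid with more than $K$ points on each axis. A nonzero linear functional on $\mathcal J$, applied to $e^{\zeta\cdot t}$, gives a nonzero polynomial in $\zeta$ of degree at most $K$. Such a polynomial cannot vanish on the grid. Hence polynomials of degree $O(R)$ take every value in $\mathcal J$ at $c$.

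Put $E_{m+1}=x_{m+1}^R-\prod_{i\le m}x_i^{R/q_i}$, and $E_l=x_l$ for $l>m+1$. These polynomials vanish at $c$, and $(\partial_jE_l(c))_{j,l>m}$ is diagonal with invertible entries. Polynomials of the form $P_0+\sum_lP_lE_l$, of degree $O(R)$, therefore realize arbitrary values of $P,\partial_{m+1}P,\dots,\partial_dP$ at $c$.

Finally, let $c_i=c+3ie_{m+1}$ and
$$U_i(x)=\prod_{j\ne i}E_{m+1}(x-3je_{m+1})^2.$$
The polynomial $U_i$ and its gradient vanish at $c_j$ for $j\ne i$. The element $U_i(c_i)$ is invertible, because $(1+3(i-j))^R\ne1$ for $j\ne i$. Sums $\sum_iU_iP^{(i)}$ thus realize arbitrary data in (12), and their degree is $O(R)$. $\square$

*Proof of Theorem 2.1.* By condition 2 of Definition 2.1, $(\mathcal A/I_0)\otimes\mathbb C\cong\mathbb C^p$. Idempotents lift modulo nilpotent ideals. Hence $(\mathcal A/I_K)\otimes\mathbb C$ splits into $p$ factors, each free of rank one over the local ring $\mathcal J$. This gives an isomorphism of $\mathcal J$-algebras
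$$\mathcal T:(\mathcal A/I_K)\otimes\mathbb C\to\mathcal J^p,\qquad\mathcal T(b_jt^\alpha)=\big(W_{ij}t^\alpha+\text{terms of higher degree}\big)_{i\le p},\tag{13}$$
where $W$ is an invertible matrix independent of $K$.

Regard the coefficients $\eta_{i\alpha}\in\mathbb C^d$ of $c_1,\dots,c_p$ in (12) as variables. The entries of the matrix of (12) are polynomials in $\eta$ with integer coefficients. In the column of $x^\beta$, they are homogeneous of degree $|\beta|$ in the value rows and of degree $|\beta|-1$ in the derivative rows. By Lemma A.1, some maximal minor $F(\eta)$ is a nonzero polynomial. It has integer coefficients and is homogeneous of degree at most
$$\delta=k_0Q=O\big(K^{m+1-3/(4d)}\big).$$
By (13), the minor of $\mathcal L_{K,f}$ with the same columns is
$$F_K(f)=(\det W)^{-Q/p}\,F(\mathcal Tf).$$

We now bound the coefficients of $F_K(g)$, as a polynomial in the $O(K^m)$ Gaussian variables $\xi$, from below. Give the coordinates of $\eta_{i\alpha}$ and $\xi_{j\alpha}$ the weight $|\alpha|$. Let $F^{\rm top}$ be the part of $F$ of highest weight. By (13), the part of $F(\mathcal Tg)$ of that weight is obtained from $F^{\rm top}$ by the substitution
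$$\eta_{i\alpha}=(1+|\alpha|)^{-m-1}\sum_jW_{ij}\xi_{j\alpha}.$$
The inverse substitution multiplies the $\ell^1$ norm of the coefficients by at most $(CK^{m+1})^\delta$. The $\ell^1$ norm of $F^{\rm top}$ is at least $1$, since its coefficients are integers. So $F_K(g)$ has $\ell^1$ norm at least $\exp(-C\delta\log K)$.

There are at most $\exp(C\delta\log K)$ orthonormal Hermite polynomials of degree at most $\delta$ in these variables, and each has $\ell^1$ norm at most $\delta!$. Consequently
$$\big(\mathbb E\,F_K(g)^2\big)^{1/2}\ge\exp(-C\delta\log K).$$

The inequality of Carbery and Wright [6] states that a nonzero real polynomial $Y$ of degree at most $\delta$ in independent standard Gaussian variables satisfies
$$\mathbb P\big(|Y|\le a\,(\mathbb EY^2)^{1/2}\big)\le C\delta a^{1/\delta},$$
with an absolute constant $C$. Take $a=(\delta K^2)^{-\delta}$. By the Borel–Cantelli lemma, almost surely
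$$|F_K(g)|\ge\exp(-C\delta\log K)\quad\text{for all large }K.\tag{14}$$
In particular $g$ is nonresonant.

Fix a $g$ satisfying (14), and let $f\in\mathcal A^d$ be arbitrary. By homogeneity,
$$F_K(f+\tau g)=F_K(g)\prod_i(\tau-\tau_{K,i}),$$
with at most $\delta$ complex roots $\tau_{K,i}$. Put $r_K=\exp(-K^{1/(8d)})$. If $\tau$ is at distance at least $r_K$ from all these roots, then for large $K$
$$|F_K(f+\tau g)|\ge\exp\big(-CK^{m+1-5/(8d)}\big)\ge\exp\big(-K^{m+1-1/(2d)}\big).$$
Thus, if $f+\tau g$ is resonant, then for infinitely many $K$ the number $\tau$ lies in one of at most $k_0Q$ intervals of length $2r_K$. Since $\sum_Kk_0Q\,r_K^a<\infty$ for every $a>0$, the set of such $\tau$ has Hausdorff dimension zero. $\square$
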